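# On TD(0) with a mistuned step-size: A semicircle law for iterate averaging and a centered variant that attains it

Claude

*Autonomous unpublished manuscript*

**Abstract.** When TD(0) with linear function approximation uses step-sizes proportional to $1/n$ with too small a constant, its worst-case error decays like $n^{-\nu}$ for some $\nu<1/2$. No convex combination of the iterates does better. We determine what can be recovered from such a run when the averaging weights may be negative. For reversible chains, the best rate with deterministic weights is $n^{-\sqrt{\nu(1-\nu)}}$, up to constants. For general chains we find the exact exponent, which also depends on the discount factor. If $\nu$ is unknown, deterministic weights obey a sharp conservation law governed by the arcsine distribution. A data-dependent, centered average escapes this law and attains both exponents without knowing $\nu$. Finally, in dimension polylogarithmic in $n$, no combination of $n^{o(1)}$ stored averages beats the exponent $\sqrt{\nu(1-\nu)}$, even if it is chosen with knowledge of the solution.

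## 1 Introduction

Policy evaluation is the task of computing the value function of a fixed policy in a discounted Markov decision process. In reinforcement learning this must be done from a simulated trajectory, and on a large state space it can only be done approximately.

**Temporal difference learning** with features $\phi(s)\in\mathbb R^d$ and discount factor $\beta\in(0,1)$ uses the recursion
$$\theta_{k+1}=\theta_k+\gamma_k\big(r(s_k)+\beta\theta_k^\top\phi(s_{k+1})-\theta_k^\top\phi(s_k)\big)\phi(s_k).\tag{1}$$
We take the step-sizes of Korda and Prashanth (2015), namely $\gamma_k=c_0c/(c+k)$.

**Convergence rate of TD(0).** Let $P$ be the transition matrix, $\Psi$ the diagonal matrix of its stationary distribution, and $\Phi$ the feature matrix. The iterates converge to the solution $\theta^*$ of
$$A\theta=b,\qquad A=\Phi^\top\Psi(I-\beta P)\Phi,\quad b=\Phi^\top\Psi r$$
(Tsitsiklis and Van Roy, 1997). Their speed is governed by $\nu=\mu(1-\beta)c_0c$, where $\mu$ is the smallest eigenvalue of $\Phi^\top\Psi\Phi$. If $\nu<1/2$, the worst-case error has order $n^{-\nu}$ instead of $n^{-1/2}$. Since $\mu$ is unknown, this cannot be ruled out in advance.

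The remedy of Korda and Prashanth has two ingredients: larger steps, of order $n^{-\alpha}$ with $\alpha<1$, and iterate averaging. Their constants blow up as $\alpha\to1$.

**Our work.** We ask how much the second ingredient can do alone. *Given the iterates of a run with $\nu<1/2$, how close to $\theta^*$ can a weighted average of them be?*

One might expect the exponent to stay at $\nu$, as it does for nonnegative weights, or to return to $1/2$. Neither happens. For reversible chains, the graph of the best exponent is an arc of the semicircle $\sqrt{\nu(1-\nu)}$.

***Two things make the question difficult.***

**(1)** Cancelling all the slow transients $k^{-\lambda}$, $\lambda\ge\nu$, calls for large weights of both signs. These amplify the noise, and the exponent is set by the exact balance between the two effects.

**(2)** The noise is Markovian and multiplicative, and $A$ need not be normal. With large weights, small remainder terms cannot simply be discarded.

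We deal with the second point by one inequality that covers all noise and discretization terms. The first point then becomes an extremal problem for analytic functions, which we solve.

**Our contributions.**

**(1)** ***Exact rates.*** We find the best rate for reversible chains up to constants (Theorem 1), and the best exponent for general chains (Theorem 2).

**(2)** ***The price of not knowing $\mu$.*** One deterministic rule can attain a concave profile of exponents $\kappa(\nu)$ if and only if the slope of $\kappa$ has mean at most $1$ under the arcsine law (Theorem 3).

**(3)** ***Centered averaging.*** A data-dependent rule using $O(\log n)$ running sums attains the exponents of Theorems 1 and 2 for all $\nu$ at once (Theorem 4). The semicircle exponent is optimal for such rules too (Theorem 5).

**Related work.** The slow regime of $1/n$ step-sizes is classical (Chung, 1954). Moulines and Bach (2011) note that uniform averaging does not repair it. Chen et al. (2020) give the exact exponent of the last iterate for linear recursions with Markov noise.

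The known cures change the recursion. Some adapt the gain (Venter, 1967; Devraj and Meyn, 2017). Others enlarge the steps before averaging (Polyak and Juditsky, 1992; for TD(0), Samsonov et al., 2024, and Lee and Orabona, 2026). Frees and Ruppert (1990) study regression estimates after a scalar Robbins–Monro run. We know of no earlier deterministic weighting of (1) with worst-case exponent above $\nu$, and of no lower bound covering signed weights.

Without noise, signed weights are the subject of Chebyshev and Faber semi-iteration (Golub and Varga, 1961; Eiermann et al., 1985). The closest work with noise is Scieur et al. (2017). They bound the error of regularized extrapolation by the value of a regularized Chebyshev problem, and obtain explicit rates as the noise vanishes. Our centered average uses their ridge regression idea in a new basis. The integral condition behind Theorem 3 is an analogue of the one for fast decreasing polynomials (Ivanov and Totik, 1990; Totik, 1993).

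Gaps in the proofs of Korda and Prashanth have been reported (see Xu et al., 2020). We use only their setting.

## 2 TD(0) with Linear Approximation

Write (1) as $\theta_{k+1}=\theta_k+\gamma_kf_k(\theta_k)$, where
$$f_k(\theta)=r(s_k)\phi(s_k)-A_k\theta,\qquad A_k=\phi(s_k)(\phi(s_k)-\beta\phi(s_{k+1}))^\top.$$
The vector $\theta_0$ is deterministic, and $s_0$ has an arbitrary law. For a horizon $n$, put
$$a=c_0c,\quad S=aA,\quad z_k=\theta_k-\theta^*,\quad t_k=c+k,\quad u_k=\sum_{0\le i<k}\frac1{t_i},\quad N=u_n.$$
Then $0\le N-\ln\frac{n+c}{c}\le1/c$. Let $\theta(u)$ be the piecewise linear function with $\theta(u_k)=\theta_k$, extended by $\theta(u)=\theta_0$ for $u<0$.

*Weights* are real numbers $w_0,\dots,w_n$ with sum $1$. Their error is
$$\mathrm{err}(w)=\Big\|\sum_kw_k\theta_k-\theta^*\Big\|_{L^2},\qquad \|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}.$$
A *rule* is a choice of deterministic weights for each $n$.

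Let $W(S)=\{q^*Sq:q\in\mathbb C^d,\ \|q\|=1\}$ be the numerical range of $S$. Since $P$ is non-expansive in the $\Psi$-norm, $q^*Sq=t(1-\beta\zeta)$ with $t=a\|\Phi q\|_\Psi^2$ and $|\zeta|\le1$. Hence, if $\mu(1-\beta)a\ge\nu$,
$$W(S)\subset\mathcal C_\nu:=\{t(1-\beta\zeta):\ t\ge\nu/(1-\beta),\ |\zeta|\le1\}.\tag{2}$$
The set $\mathcal C_\nu$ is convex, with leftmost point $\nu$. The set $\mathcal C_0$ is the sector of half-angle $\arcsin\beta$, and $\mathcal C_\nu+\mathcal C_0=\mathcal C_\nu$.

## 3 Bounds for Weighted Averages

### 3.1 Assumptions

The following hold throughout.

**(A1)** ***Ergodicity***: The chain is finite, irreducible and aperiodic.

**(A2)** ***Bounded rewards***: $|r(s)|\le1$.

**(A3)** ***Linear independence***: $\mu>0$.

**(A4)** ***Bounded features***: $\|\phi(s)\|\le1$.

**(A5)** ***Step-sizes***: $c_0\le1/2$ and $(1-\beta)c_0c\ge1$.

Assumption (A5) involves no unknown quantity, and it is weaker than the step-size condition in Theorem 1 of Korda and Prashanth. It implies $a>1$ and $c\ge2a$.

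From now on $\nu$ is a parameter. For given $\beta,c_0,c$, we use two classes of problems:

- $\mathcal G_\nu$ consists of all problems with $\mu(1-\beta)a\ge\nu$.
- $\mathcal R_\nu$ consists of the problems with a reversible chain, so that $S$ is symmetric, and with $\lambda_{\min}(S)\ge\nu$. By (2), it contains every reversible member of $\mathcal G_\nu$.

With $\delta_l=\max_s\sum_{s'}|P^l(s,s')-\Psi(s')|$, our upper bounds involve the constants
$$B=2+\sum_{l\ge0}\delta_l,\qquad R=\sup_k\big\|1+2\|\theta_k\|\big\|_{L^2},\qquad K=\|z_0\|+7aBR.$$
Lemma 1 shows that $R$ is finite.

For $0<\lambda\le1$, let $\mathsf P_\lambda$ be the following test problem. There are two states, drawn independently and uniformly, with rewards $\pm1$. The single feature is the constant $\phi=\sqrt{\lambda/(a(1-\beta))}$, and $\theta_0=1$. Then $\theta^*=0$ and
$$z_{k+1}=(1-\lambda/t_k)z_k+a\phi\, r(s_k)/t_k.\tag{3}$$
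This problem belongs to $\mathcal R_\nu\cap\mathcal G_\nu$ whenever $\lambda\ge\nu$.

### 3.2 Reversible chains

**Theorem 1 (Semicircle law).** *Let $0<\nu<1/2$, $\rho=\sqrt{\nu(1-\nu)}$ and $n\ge1$.*

*(i) There are weights, depending only on $n,c,\nu$, such that on every problem in $\mathcal R_\nu$,*
$$\mathrm{err}(w)\le14\sqrt d\,K\Big(\frac c{n+c}\Big)^{\rho}.$$

*(ii) There is $C=C(\nu,c)$ such that all weights have $\mathrm{err}(w)\ge C^{-1}\big(\frac c{n+c}\big)^\rho$ on some $\mathsf P_\lambda$ with $\lambda\in[\nu,1]$.*

*(iii) Nonnegative weights have $\mathrm{err}(w)\ge\frac12\big(\frac c{n+c}\big)^\nu$ on $\mathsf P_\nu$.*

*Proof.* See Section 5.4.

**Remark 1.** The weights in (i) are explicit. As a density in the time variable $u$, they have Laplace transform
$$\frac{1-2\lambda}{(1-\lambda)^2}\cdot\frac{\cosh\big(N\sqrt{\rho^2-\lambda(1-\lambda)}\big)}{\cosh(N\rho)}.$$

### 3.3 General chains

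Let $E\subset\{\operatorname{Re}\lambda>0\}$ be a compact convex set with more than one point. Suppose it is symmetric about the real axis and about the line $\mathbb L=\{\operatorname{Re}\lambda=1/2\}$. Let $\psi$ map its exterior conformally onto $\{|\psi|>1\}$, with $\psi(\lambda)\sim\lambda/\operatorname{cap}E$ at infinity. Its Green function is $g_E=\ln|\psi|$. Define
$$\rho(E)=2\operatorname{cap}(E)\sinh g_E(0),\qquad \rho_\beta(\nu)=\rho\big(\mathcal C_\nu\cap(1-\mathcal C_\nu)\big).$$
For the segment $E=[\nu,1-\nu]$ this gives $\rho(E)=\sqrt{\nu(1-\nu)}$.

**Theorem 2.** *Let $0<\nu<1/2$.*

*(i) There are a rule and a constant $C=C(\beta,\nu)$ such that, on every problem in $\mathcal G_\nu$ and for all $n\ge Cc$,*
$$\mathrm{err}(w)\le CKN^{3/2}\Big(\frac c{n+c}\Big)^{\rho_\beta(\nu)}.$$

*(ii) If a rule has error $O(n^{-\kappa})$ on each problem in $\mathcal G_\nu$, even with problem-dependent constants, then $\kappa\le\rho_\beta(\nu)$.*

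*(iii) We have $\rho_\beta(\nu)>\nu$. For fixed $\beta$, as $\nu\to0$,*
$$\rho_\beta(\nu)\asymp\nu^{\pi/(2\pi-2\arcsin\beta)}.$$

*Proof.* See Section 5.5.

**Remark 2.** The power in (iii) lies strictly between $1/2$ and $1$. So for every discount factor, the gain $\rho_\beta(\nu)/\nu$ is unbounded as $\nu\to0$.

### 3.4 Unknown $\nu$

The weights above use $\nu$. To study rules that do not, let $\kappa$ be continuous and nondecreasing on $[0,1/2]$, with $\kappa(0)=0$. Call $\kappa$ *attainable* if a single rule has error at most $n^{-\kappa(\nu)+o(1)}$ on each problem in $\mathcal R_\nu$, for every $\nu\in(0,1/2]$.

**Theorem 3 (Arcsine law).** *Every attainable $\kappa$ satisfies*
$$\frac2\pi\int_0^{1/2}\frac{d\kappa(\nu)}{\sqrt{\nu(1-\nu)}}\le1.\tag{4}$$
*Conversely, every concave $\kappa$ satisfying (4) is attainable.*

*Proof.* See Section 5.6.

**Remark 3.** The last iterate has $\kappa(\nu)=\nu$, which gives equality in (4). A rule that gains for some $\nu$ must therefore lose for others. A small multiple of $\nu^{p}$ is attainable for $1/2<p\le1$, but no positive multiple of $\sqrt\nu$ is.

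## 4 Averaging with Centering

Data-dependent weights are not bound by (4). At $\theta^*$ the TD increments have mean zero, so we look for weights under which the observed increments are nearly centered. Unlike the CTD algorithm of Korda and Prashanth, this leaves (1) unchanged.

Let $L_j$ be the Laguerre polynomials, and put $J=\lceil N/(4(1-\beta^2))\rceil$ and
$$\ell_j(u)=e^{-(N-u)}L_j(N-u),\qquad u\le N.$$
During the run, accumulate
$$\bar\theta^{(j)}=\int_{-\infty}^N\ell_j(u)\theta(u)\,du,\qquad D^{(j)}=\int_{-\infty}^N\ell_j(u)\theta'(u)\,du,\qquad 0\le j\le J.$$
These are sums of iterates and of increments, with coefficients that do not depend on the problem. At the end, return $\hat\theta_n=\sum_j\hat\alpha_j\bar\theta^{(j)}$, where
$$\hat\alpha=\arg\min_{\alpha:\ \alpha_0=1}\ \Big\|\sum_{j\le J}\alpha_jD^{(j)}\Big\|^2+e^{-N}\sum_{j\le J}(j+1)^2\alpha_j^2.\tag{5}$$
Given the coefficients, this takes $O(dJ)$ memory and time per step, and one $J\times J$ linear solve.

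### 4.1 Finite time bound

**Theorem 4.** *Let $0<\nu<1/2$. There is $C=C(\beta,\nu)$ such that, for all $n\ge Cc$,*
$$\mathbb E\|\hat\theta_n-\theta^*\|\le CK^3N^{3/2}\Big(\frac c{n+c}\Big)^{\rho},$$
*with $\rho=\sqrt{\nu(1-\nu)}$ on $\mathcal R_\nu$ and $\rho=\rho_\beta(\nu)$ on $\mathcal G_\nu$.*

*Proof.* See Section 5.7.

### 4.2 A matching lower bound

Consider any method that stores $J$ prescribed linear combinations of the iterates, such as checkpoints or running averages, and then combines them. Its weights lie in a fixed subspace of dimension at most $J$.

**Theorem 5.** *Fix $\beta$ and $0<\nu<1/2$. There is $C=C(\beta,\nu)$ with the following property. For all $n\ge3$ and $J\ge1$, there are step-sizes satisfying (A5) and a problem in $\mathcal R_\nu$ with independent states, with*
$$d\le C(J\ln n)^2,\qquad c=1+d^{10},\qquad K\le57d,$$
*such that for every deterministic subspace $\mathcal V\subset\mathbb R^{n+1}$ of dimension at most $J$,*
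$$\mathbb P\Big(\inf_{w\in\mathcal V,\ \sum w_k=1}\Big\|\sum_kw_k\theta_k-\theta^*\Big\|\ge\frac{n^{-\sqrt{\nu(1-\nu)}}}{Cd^9}\Big)\ge\frac12.$$

*Proof.* See Section 5.8.

**Remark 4.** The infimum is taken after seeing the run and $\theta^*$. If $J$ is polylogarithmic in $n$, so are $d$, $c$ and $K$, and Theorems 4 and 5 match up to logarithmic factors. If $J=n^{o(1)}$, these parameters are $n^{o(1)}$ and the exponents still match.

## 5 Convergence Proofs

### 5.1 The noise

For a deterministic scalar or matrix function $G$, let $\|G\|_*^2=\int\|G(u)\|^2e^{-u}du$. For scalar $G$, Plancherel's theorem gives
$$\|G\|_*^2=\frac1{2\pi}\int_{\mathbb L}\Big|\int G(u)e^{-\lambda u}du\Big|^2|d\lambda|.$$

Put $h_k(\theta)=f_k(\theta)-(b-A\theta)$, $\xi_k=h_k(\theta_k)$ and $z(u)=\theta(u)-\theta^*$. Define $\eta$ by
$$z'(u)=-Sz(u)+\eta(u).\tag{6}$$
Thus $\eta=Sz_0$ for $u<0$, and $\eta(u)=a\xi_k+S(z(u)-z_k)$ on $(u_k,u_{k+1})$. Let $\sigma=a/\sqrt{c-1}$, so that $\sum\gamma_k^2\le\sigma^2\le a$.

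The next lemma uses two standard tools, the Poisson equation and a mixingale expansion.

**Lemma 1.** *We have $R<\infty$. For deterministic complex $G_k$ and $G$,*
$$\Big\|\sum_kG_k\xi_k\Big\|_{L^2}\le2BR(1+\sigma)\Big(\sum_k\|G_k\|^2\Big)^{1/2},\tag{7}$$
$$\Big\|\int_0^NG\eta\Big\|_{L^2}\le3BR\sigma(1+\sigma)\|G\|_*,\qquad\Big\|\int_{-\infty}^NG\eta\Big\|_{L^2}\le7aBR\|G\|_*.\tag{8}$$

*Proof.* Let $\mathcal F_k$ be generated by $s_0,\dots,s_k$.

**Step 1: Boundedness.** The function $\hat h(s,\theta)=\sum_{j\ge0}\mathbb E[(\theta-\theta^*)^\top h_j(\theta)\mid s_0=s]$ is a polynomial of degree at most two in $\theta$, and
$$\mathbb E[z_k^\top\xi_k\mid\mathcal F_k]=\hat h(s_k,\theta_k)-\mathbb E[\hat h(s_{k+1},\theta_k)\mid\mathcal F_k].$$
Let $V_k=1+\|z_k\|^2+2\gamma_k\hat h(s_k,\theta_k)$. Since $z^\top Az\ge0$,
$$\mathbb E[V_{k+1}-V_k]\le\gamma_k^2\mathbb E\|f_k(\theta_k)\|^2+2\mathbb E\big[\gamma_{k+1}\hat h(s_{k+1},\theta_{k+1})-\gamma_k\hat h(s_{k+1},\theta_k)\big].$$
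The right side is $O(\gamma_k^2)\,\mathbb E(1+\|z_k\|^2)$. For large $k$ we have $V_k\ge(1+\|z_k\|^2)/2$. As $\sum\gamma_k^2<\infty$, it follows that $R<\infty$.

**Step 2: Proof of (7).** Set $\delta_{-1}=2$. For $j\le k+1$ and $\mathcal F_j$-measurable $\theta,\theta'$,
$$\|\mathbb E[h_k(\theta)\mid\mathcal F_j]\|\le\delta_{k-j}(1+2\|\theta\|),\qquad\|\mathbb E[h_k(\theta)-h_k(\theta')\mid\mathcal F_j]\|\le2\delta_{k-j}\|\theta-\theta'\|.$$
Let $m_{k,j}=\mathbb E[h_k(\theta_j)\mid\mathcal F_{j+1}]-\mathbb E[h_k(\theta_j)\mid\mathcal F_j]$. Telescoping gives
$$\xi_k=\sum_{j=0}^km_{k,j}+\Big(\mathbb E[h_k(\theta_0)\mid\mathcal F_0]+\sum_{j<k}\mathbb E[h_k(\theta_{j+1})-h_k(\theta_j)\mid\mathcal F_{j+1}]\Big).$$

For each lag $l$, the $m_{k,k-l}$ are martingale differences of $L^2$ norm at most $\delta_{l-1}R$. Summing over $l$, they contribute at most $BR(\sum\|G_k\|^2)^{1/2}$.

The bracket has $L^2$ norm at most $R\delta_k+2R\sum_{j<k}\delta_{k-j-1}\gamma_j$. By Young's inequality, this sequence has $\ell^2$ norm at most $BR(1+2\sigma)$. Cauchy–Schwarz now gives (7).

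**Step 3: Proof of (8).** Since $e^{u_{k+1}}\le t_k/(c-1)$, Cauchy–Schwarz gives
$$\sum_k\Big(\int_{u_k}^{u_{k+1}}\|G\|\Big)^2\le\frac{\|G\|_*^2}{c-1}.$$
By (7), the terms $a\xi_k$ contribute at most $2BR\sigma(1+\sigma)\|G\|_*$. The terms $S(z(u)-z_k)$ have $L^2$ norm at most $2aR\gamma_k$, so they contribute at most $2R\sigma^2\|G\|_*$. The half-line $u<0$ contributes at most $\|Sz_0\|\|G\|_*\le aR\|G\|_*$. Now use $B\ge2$ and $\sigma(1+\sigma)\le2a$. ∎

### 5.2 From analytic functions to weights

A *weight density* is a real function $w$ supported on $(-\infty,N]$, with $\|w\|_*<\infty$ and $\int w=1$. Then $\int w(u)\theta(u)du$ is a weighted average of $\theta_0,\dots,\theta_n$. The *transform* of $w$ is $T(\lambda)=\int w(u)e^{-\lambda u}du$.

A *filter* is an entire function $g$, real on $\mathbb R$, such that $g(0)=1$ and $e^{N\lambda}g(\lambda)$ is bounded on $\{\operatorname{Re}\lambda\le1/2\}$. By the Paley–Wiener theorem, there is a weight density $w_g$ with transform
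$$T(\lambda)=\frac{1-2\lambda}{(1-\lambda)^2}\,g(\lambda).$$
On $\{\operatorname{Re}\lambda\le1/2\}$ we have $|T|\le4|g|$. If $|g|\le\varepsilon$ on $\mathbb L$, then $\|w_g\|_*\le\sqrt2\,\varepsilon$ by Plancherel.

**Lemma 2.** *(i) If $g$ is a filter with $|g|\le\varepsilon$ on $\mathbb L\cup[\nu,1/2]$, then $\mathrm{err}(w_g)\le7\sqrt dK\varepsilon$ on $\mathcal R_\nu$.*

*(ii) There is an absolute constant $C$ such that, for $N\ge1$, any problem and any weight density,*
$$\mathrm{err}(w)\le CK\sqrt N\Big(\sqrt N\|w\|_*+\sup\big\{|T(\lambda)|:\lambda\in W(S),\ \operatorname{Re}\lambda\le\tfrac12-\tfrac1N\big\}\Big).$$
*An empty supremum is read as $0$.*

*Proof.* For $v\le N$, let $G_v(\lambda)=\int_v^Ne^{-\lambda(u-v)}w(u)du$. Solving (6) from $-\infty$, or from $0$, gives
$$\int wz=\int_{-\infty}^NG_v(S)\eta(v)dv=\Big(\int_{-\infty}^0w\Big)z_0+G_0(S)z_0+\int_0^NG_v(S)\eta(v)dv.\tag{9}$$
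For $\operatorname{Re}\lambda<1/2$ we also have
$$G_v(\lambda)=e^{\lambda v}T(\lambda)-\tilde G_v(\lambda),\qquad\tilde G_v(\lambda)=\int_{-\infty}^ve^{\lambda(v-u)}w(u)du.\tag{10}$$

(i) Project the first form of (9) onto a unit eigenvector $q$ of $S$, with eigenvalue $\lambda$.

Consider $v\mapsto G_v(\lambda)$ when $\lambda>1/2$, and $v\mapsto\tilde G_v(\lambda)$ when $\lambda<1/2$. Its transform at $\lambda'=1/2+iy$ is $\pm T(\lambda')/(\lambda-\lambda')$, of modulus at most $2\varepsilon/(1/4+y^2)$. So its $*$-norm is at most $\sqrt8\,\varepsilon$. By Fatou's lemma, the same bound holds for $G_v(1/2)$. By (8), these terms contribute at most $\sqrt8K\varepsilon$.

For $\lambda<1/2$ there remains $T(\lambda)\,q^\top\big(z_0+\int_0^Ne^{\lambda v}\eta\,dv\big)$. Its $L^2$ norm is at most $4(1-2\lambda)\varepsilon\cdot K/\sqrt{1-2\lambda}\le4K\varepsilon$. Sum the squares over an orthonormal eigenbasis.

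(ii) Let $0\le v\le N$. If $\operatorname{Re}\lambda\ge\frac12-\frac1N$, Cauchy–Schwarz gives $e^{-v/2}|G_v(\lambda)|\le e\sqrt N\|w\|_*$. Otherwise, (10) and Cauchy–Schwarz give $e^{-v/2}|G_v(\lambda)|\le|T(\lambda)|+\sqrt{N/2}\,\|w\|_*$.

Crouzeix and Palencia (2017) proved that $\|G(S)\|\le(1+\sqrt2)\max_{W(S)}|G|$ for every entire $G$ and every square matrix $S$. Apply this to each $G_v$, and use (8) in the second form of (9). ∎

### 5.3 From weights to analytic functions

For $w\in\mathbb R^{n+1}$, define
$$T(\lambda)=\sum_kw_ke^{-\lambda u_k},\qquad U(u)=\sum_{k:\,u_k\le u}w_k.$$
For $\operatorname{Re}\lambda>0$ we have $T(\lambda)=\lambda\int_0^\infty Ue^{-\lambda u}du$. If $\sum w_k=1$, then for all $\lambda$,
$$T(\lambda)=e^{-\lambda N}+\lambda\int_0^NUe^{-\lambda u}du,\qquad\text{and}\qquad\|U\|_*\ge e^{-N/2}.\tag{11}$$

With $t_{-1}=c-1$, let $y_j=\sum_{k>j}w_k/t_{k-1}$ and $y_\star=t_{-1}y_{-1}$. Put $Y=(y_\star,y_0,\dots,y_{n-1})$.

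**Lemma 3.** *(i) If $x_{k+1}=(1-1/t_k)x_k+v_k/t_k$, then $\sum w_kx_k=y_\star x_0+\sum_{j\ge0}y_jv_j$. Moreover, $\|U\|_*\le\sqrt{10c}\,\|Y\|$.*

*(ii) If $q^*S=\lambda q^*$ and $\operatorname{Re}\lambda<1/2$, then*
$$q^*\sum_kw_kz_k=T(\lambda)e^{\lambda N}q^*z_n-\int_0^NH_\lambda\,q^*\eta\,du,$$
*where $H_\lambda$ is deterministic and linear in $w$, and $\|H_\lambda\|_*\le\big(1+\frac{|\lambda|}{1/2-\operatorname{Re}\lambda}\big)\|U\|_*$.*

*Proof.* (i) The identity follows from $t_{k-1}x_k=t_{-1}x_0+\sum_{0\le j<k}v_j$. Since $w_k=t_{k-1}(y_{k-1}-y_k)$,
$$U(u_k)=y_\star+\sum_{0\le j<k}y_j-t_{k-1}y_k\qquad(k\ge0).$$
By Hardy's inequality, the sequence $U(u_k)/t_k$ has $\ell^2$ norm at most $|y_\star|+3(\sum_{j\ge0}y_j^2)^{1/2}\le\sqrt{10}\|Y\|$. Finally, $\int_{u_k}^{u_{k+1}}e^{-u}du\le c/t_k^2$.

(ii) By (6), $e^{\lambda u_k}q^*z_k=e^{\lambda N}q^*z_n-\int_{u_k}^Ne^{\lambda u}q^*\eta\,du$. Multiply by $w_ke^{-\lambda u_k}$ and sum. This gives the identity with
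$$H_\lambda(u)=\sum_{u_k\le u}w_ke^{\lambda(u-u_k)}=U(u)+\lambda\int_0^ue^{\lambda(u-v)}U(v)dv.$$
Young's inequality bounds its norm. ∎

We apply Lemma 3 to the test problems. Write $\mathrm{err}_\lambda$ for the error on $\mathsf P_\lambda$. On $\mathsf P_1$ we have $a\phi\ge1$, so (3) and part (i) give
$$\|U\|_*\le\sqrt{10c}\ \mathrm{err}_1(w).\tag{12}$$

On $\mathsf P_\lambda$ with $\lambda<1/2$,
$$\mathbb Ez_n=\prod_{k<n}(1-\lambda/t_k)\ge e^{-\lambda N-1/4}.\tag{13}$$
Also $\mathbb Ez_k^2\le1+a$ and $B=3$, so $K$ is bounded in terms of $c$ alone. Hence part (ii) and (8) give
$$|T(\lambda)|\le2\,\mathrm{err}_\lambda(w)+\frac{C(c)\|U\|_*}{1-2\lambda}.\tag{14}$$

Now let $E$ and $\psi$ be as in Section 3.3. Put $\Omega=\{\operatorname{Re}\lambda<1/2\}\setminus E$ and
$$M=\operatorname{cap}(E)\,(1/\psi-\psi).$$
By symmetry, $\psi$ maps $\Omega$ onto $\{|\psi|>1,\ \operatorname{Re}\psi<0\}$. So $M$ maps $\Omega$ conformally onto the right half-plane. Moreover, $M(\lambda)+\lambda$ is bounded and $M(0)=\rho(E)$. Let $\omega$ be the harmonic measure of $\Omega$ at $0$.

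**Lemma 4.** *(i) All weights satisfy*
$$e^{-N\rho(E)}\le\|U\|_*+\int_{\partial\Omega\setminus\mathbb L}|T|\,d\omega.$$

*(ii) Suppose a rule has $\|U\|_*\le e^{-N\kappa_\infty+o(N)}$, and $|T(\lambda)|\le e^{-N\kappa(\lambda)+o(N)}$ for each $\lambda\in\partial\Omega\setminus\mathbb L$, where $\kappa$ is bounded and measurable. Then*
$$\kappa_\infty\,\omega(\mathbb L)+\int_{\partial\Omega\setminus\mathbb L}\kappa\,d\omega\le\rho(E).$$

*Proof.* The function $Te^{-NM}$ is bounded and analytic on $\Omega$, with boundary modulus $|T|$. Since $T(0)=1$, subharmonicity gives
$$-N\rho(E)\le\int\ln|T|\,d\omega.\tag{15}$$
On $\mathbb L$, the measure $\omega$ is dominated by the harmonic measure of the half-plane, which is $|d\lambda|/(2\pi|\lambda|^2)$. By Plancherel, $\int_{\mathbb L}|T|^2d\omega\le\|U\|_*^2$. Part (i) follows from (15) by the Jensen and Cauchy–Schwarz inequalities.

For (ii), divide (15) by $N$ and let $n\to\infty$. Use Jensen's inequality on $\mathbb L$ and the reverse Fatou lemma on the rest of the boundary. The latter applies because $N^{-1}\ln|T|$ is uniformly bounded above on $E$, by (11). ∎

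For $E=[\nu,1-\nu]$ and $\rho=\sqrt{\nu(1-\nu)}$, we have $M^2=\rho^2-\lambda(1-\lambda)$. Parametrizing the boundary by $M=iy$ gives
$$\lambda(1-\lambda)=\rho^2+y^2,\qquad d\omega=\frac{\rho\,dy}{\pi(\rho^2+y^2)}.\tag{16}$$
The slit $[\nu,1/2)$ corresponds to $|y|<1/2-\nu$.

### 5.4 Reversible chains: Proof of Theorem 1

For $0\le p\le1/2$ and $\tau>0$, consider the classical Chebyshev-type entire function
$$g_{p,\tau}(\lambda)=\frac{\cosh\big(\tau\sqrt{p^2-\lambda(1-\lambda)}\big)}{\cosh(\tau p)}.$$
Write $\zeta=1/2-\lambda$ and $h^2=1/4-p^2$, so that the radicand is $\zeta^2-h^2$. Then
$$2\big(\operatorname{Re}\sqrt{\zeta^2-h^2}\big)^2=|\zeta^2-h^2|+\operatorname{Re}(\zeta^2)-h^2\le2(\operatorname{Re}\zeta)^2.$$
Hence $|g_{p,\tau}(\lambda)|\le e^{\tau|1/2-\operatorname{Re}\lambda|}$. A product of such functions whose parameters $\tau$ sum to $N$ is therefore a filter.

(i) On $\mathbb L\cup[\nu,1/2]$, the number $\lambda(1-\lambda)$ is real and at least $\rho^2$. So $|g_{\rho,N}|\le2e^{-N\rho}$ there. Apply Lemma 2(i).

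(ii) Let $\varepsilon=\max_{\lambda\in[\nu,1]}\mathrm{err}_\lambda(w)$. By (12) and (14), $\|U\|_*\le C\varepsilon$, and $|T(\lambda)|\le C\varepsilon/(1-2\lambda)$ on the slit. By (16), $1-2\lambda=2\sqrt{(1/2-\nu)^2-y^2}$, whose reciprocal is $\omega$-integrable on the slit. Lemma 4(i) gives $e^{-N\rho}\le C\varepsilon$.

(iii) On $\mathsf P_\nu$, the means $\mathbb Ez_k$ are positive and decreasing. So $\mathrm{err}(w)\ge\mathbb Ez_n\ge e^{-1/2}(c/(n+c))^\nu$, by (13). ∎

### 5.5 General chains: Proof of Theorem 2

Let $E=\mathcal C_\nu\cap(1-\mathcal C_\nu)$. The set $\mathcal C_\nu$ is closed under conjugation and under translation to the right. So $E$ and $\mathcal C_\nu$ agree on $\{\operatorname{Re}\lambda\le1/2\}$.

**Step 1: The filter.** Expand $e^{NM}=\sum_{k\in\mathbb Z}b_k\psi^k$. The $b_k$ are real, and the series converges for all $\psi\ne0$. Parseval's identity on $|\psi|=1$ gives $\sum b_k^2=1$ and $\sum k^2b_k^2\le(2N\operatorname{cap}E)^2$. Hence $\sum|b_k|\le C\sqrt N$ for $N\ge1$.

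Let $F_k$ be the Faber polynomials of $E$, that is, the polynomial parts of $\psi^k$ at infinity. For convex $E$, Kövari and Pommerenke (1967) proved that $|F_k-\psi^k|\le1$ outside $E$. So $\tilde g=\sum_{k\ge0}b_kF_k$ is entire, and
$$|\tilde g-e^{NM}|\le C\sqrt N\quad\text{outside }E.$$
By the maximum principle, $|\tilde g|\le C\sqrt N$ on $E\cup\mathbb L$. Also $\tilde g(0)\ge e^{N\rho(E)}/2$ once $N\ge C$. Thus $g=\tilde g/\tilde g(0)$ is a filter with
$$|g|\le C\sqrt Ne^{-N\rho(E)}\quad\text{on }E\cup\mathbb L.\tag{17}$$
Lemma 2(ii) and (2) give (i).

**Step 2: Realizing complex eigenvalues.** Let $\lambda$ be an interior point of $\mathcal C_\nu$ with $\operatorname{Re}\lambda<1/2$. Then $\lambda=t(1-\beta\zeta)$ with $t\ge\nu/(1-\beta)$ and $|\zeta|<1$. By (A5), $t<a/2$.

For a large multiple $l$ of $4$, write $\zeta=\sum_jp_je^{2\pi ij/l}$ with a strictly positive probability vector $p$. Take the stationary random walk on $\mathbb Z_l$ with step law $p$, zero rewards, $\theta_0=(1,0)^\top$, and
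$$\phi(s)=\sqrt{2t/a}\,\big(\cos(2\pi s/l),\ \sin(2\pi s/l)\big)^\top.$$
Here $\mu=t/a$, so the problem is in $\mathcal G_\nu$. The matrix $S$ has eigenvalue $\lambda$, with a left eigenvector $q=(1,\pm i)^\top/\sqrt2$. In particular, $|q^*z_n|=\|z_n\|/\sqrt2$.

We have $z_n=Q\theta_0$, where $Q$ is the product of the matrices $I-\gamma_kA_k$. Each $A_k$ has rank at most one, so $\det Q=\prod(1-\gamma_k\operatorname{tr}A_k)$. Since $|\gamma_k\operatorname{tr}A_k|\le(1+\beta)/2<1$,
$$\mathbb E\ln\det Q\ge-2N\operatorname{Re}\lambda-O(1).$$
Shifting the walk by $l/4$ preserves its law and conjugates $Q$ by a quarter turn. Together with Jensen's inequality, this gives
$$\mathbb E\|z_n\|^2=\tfrac12\mathbb E\|Q\|_F^2\ge\mathbb E\det Q\ge e^{-2N\operatorname{Re}\lambda-O(1)}.$$

**Step 3: The lower bound.** Take a rule as in (ii). By (12), $\|U\|_*=O(e^{-N\kappa})$. By Step 2, Lemma 3(ii) and (8), $|T(\lambda)|=O(e^{-N\kappa})$ for each $\lambda$ as in Step 2.

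For $0<\tau<1$, the set $E_\tau=\frac12+\tau(E-\frac12)$ lies in the interior of $E$. Lemma 4(ii) gives $\kappa\le\rho(E_\tau)$. By scaling, $\rho(E_\tau)=\tau M(\frac12-\frac1{2\tau})$, which tends to $\rho(E)$ as $\tau\to1$.

**Step 4: Size of the exponent.** On $\{\operatorname{Re}\lambda<\nu\}$, the function $\operatorname{Re}(M(\lambda)+\lambda)-\nu$ is bounded and harmonic. Its boundary values are positive except at $\nu$. Evaluating at $0$ gives $\rho(E)>\nu$.

Let $E_0$ be the rhombus $\mathcal C_0\cap(1-\mathcal C_0)$. Then
$$\tfrac12+(1-2\nu)(E_0-\tfrac12)\subset E\subset E_0.$$
So $\operatorname{cap}E\asymp1$ as $\nu\to0$. Monotonicity of Green functions, and Harnack's inequality in the disc $|\lambda+\nu|<2\nu$, give
$$\tfrac13g_{E_0}(-\nu)\le g_E(0)\le g_{E_0}\big(-\nu/(1-2\nu)\big).$$
The exterior angle of $E_0$ at $0$ is $2\pi-2\arcsin\beta$. By the Schwarz–Christoffel formula, $g_{E_0}(-x)\asymp x^{\pi/(2\pi-2\arcsin\beta)}$ as $x\downarrow0$. This proves (iii). ∎

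### 5.6 Unknown $\nu$: Proof of Theorem 3

**Step 1: Necessity.** Define $\hat\kappa(\sqrt{\lambda(1-\lambda)})=\kappa(\lambda)$ for $0\le\lambda\le1/2$, and $\hat\kappa(x)=\kappa(1/2)$ for $x\ge1/2$.

By (12) and (14), a rule attaining $\kappa$ satisfies the hypotheses of Lemma 4(ii) for every segment $[\nu,1-\nu]$, with $\kappa_\infty=\kappa(1/2)$. By (16),
$$\frac2\pi\int_0^\infty\frac{\hat\kappa(\sqrt{\rho^2+y^2})}{\rho^2+y^2}\,dy\le1.$$
Let $\rho\to0$. Fatou's lemma gives $\frac2\pi\int_0^\infty\hat\kappa(y)y^{-2}dy\le1$, which is (4) by Fubini's theorem.

**Step 2: A mixture representation.** For $p,\lambda\in[0,1/2]$, let
$$\Delta_p(\lambda)=p-\sqrt{(p^2-\lambda(1-\lambda))_+}.$$
We claim that a concave $\kappa$ can be written as $\kappa=\int\Delta_p\,m(dp)$, where $m$ is a positive measure whose mass is the left side of (4).

Every such $\kappa$ is a positive mixture of the functions $\min(\lambda,t)$ with $0<t\le1/2$. By linearity it suffices to treat these. For $t=1/2$, take the unit mass at $p=1/2$.

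For $t<1/2$, let $h=1/2-t$. Let $m$ be the image of the measure
$$\frac{2h\,dy}{\pi(h^2+y^2)},\qquad0<y<\sqrt{t(1-t)},$$
under $y\mapsto\sqrt{t(1-t)-y^2}$. Its mass is $\frac4\pi\arcsin\sqrt t$, as required. The elementary integral
$$\frac{2h}\pi\int_0^x\frac{\sqrt{x^2-y^2}}{h^2+y^2}\,dy=\sqrt{x^2+h^2}-h$$
shows that $\int\sqrt{(p^2-\lambda(1-\lambda))_+}\,m(dp)=(t-\lambda)_+$. Hence $\int\Delta_p(\lambda)\,m(dp)=\min(\lambda,t)$.

**Step 3: Sufficiency.** By (4), we may add mass at $p=0$ to make $m$ a probability measure, since $\Delta_0=0$. Let $l=\lceil\sqrt N\rceil$. Choose $p_1,\dots,p_l$ whose empirical law tends weakly to $m$, and take the filter $g=\prod_ig_{p_i,N/l}$. It does not depend on $\nu$.

Each $\Delta_p$ is nondecreasing, so on $\mathbb L\cup[\nu,1/2]$,
$$|g|\le2^l\exp\Big(-\frac Nl\sum_i\Delta_{p_i}(\nu)\Big)=e^{-N\kappa(\nu)+o(N)}.$$
Apply Lemma 2(i). ∎

### 5.7 Centering: Proof of Theorem 4

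The functions $e^{N/2}\ell_j$ form an orthonormal basis for $\|\cdot\|_*$ on $(-\infty,N]$. Their transforms are given by
$$\int\ell_j(u)e^{-\lambda u}du=e^{-\lambda N}\frac{(-\lambda)^j}{(1-\lambda)^{j+1}}.\tag{18}$$
So $w_\alpha=\sum_{j\le J}\alpha_j\ell_j$ is a weight density exactly when $\alpha_0=1$.

**Step 1: An oracle inequality.** Write the objective in (5) as $\|D(\alpha)\|^2+\mathrm{pen}(\alpha)^2$, and let $\eta_j=\int\ell_j\eta$. By (6),
$$D(\alpha)=-S\int w_\alpha z+\sum_j\alpha_j\eta_j.$$
The last sum has norm at most $Z\,\mathrm{pen}(\alpha)$, where $Z^2=e^N\sum_j\|\eta_j\|^2/(j+1)^2$. By (8), $\mathbb EZ^2\le2K^2$.

For any deterministic $\alpha$ with $\alpha_0=1$, the minimality of $\hat\alpha$ gives
$$\|S(\hat\theta_n-\theta^*)\|\le\|D(\hat\alpha)\|+Z\,\mathrm{pen}(\hat\alpha)\le\sqrt{1+Z^2}\,\big(\|D(\alpha)\|^2+\mathrm{pen}(\alpha)^2\big)^{1/2}.$$
Take expectations and use Cauchy–Schwarz, together with $\|S^{-1}\|\le1/\nu$ and $\|S\|\le2a\le K$. This gives
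$$\mathbb E\|\hat\theta_n-\theta^*\|\le CK^2\big(\mathrm{err}(w_\alpha)+\mathrm{pen}(\alpha)\big).\tag{19}$$

**Step 2: Truncating the optimal weights.** Let $g$ be the filter $g_{\rho,N}$ for $\mathcal R_\nu$, and the filter in (17) for $\mathcal G_\nu$. In both cases $|g|\le\varepsilon:=C\sqrt Ne^{-N\rho}$ on $\mathbb L$ and on $W(S)\cap\{\operatorname{Re}\lambda\le1/2\}$.

Expand $w_g=\sum_{j\ge0}\alpha_j\ell_j$ and keep the terms with $j\le J$. Then $\alpha_0=\int w_g=1$, $\|w_\alpha\|_*\le\sqrt2\varepsilon$ and $\mathrm{pen}(\alpha)\le(J+1)\sqrt2\varepsilon$.

Let $\lambda\in W(S)$ have $x=\operatorname{Re}\lambda\le\frac12-\frac1N$. Since $|\lambda|^2\le x^2/(1-\beta^2)$, Bernoulli's inequality gives
$$\frac{|1-\lambda|^2}{|\lambda|^2}=1+\frac{1-2x}{|\lambda|^2}\ge\Big(\frac{1-x}x\Big)^{2(1-\beta^2)}\ge e^{8(1-\beta^2)(1/2-x)}.$$
By the choice of $J$, it follows that $|\lambda/(1-\lambda)|^J\le e^{-N(1/2-x)}$. By (18) and Cauchy–Schwarz, truncation changes the transform at $\lambda$ by at most
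$$\|w_g\|_*\,e^{N(1/2-x)}\frac{|\lambda/(1-\lambda)|^J}{\sqrt{1-2x}}\le\sqrt N\varepsilon.$$
Lemma 2(ii) now gives $\mathrm{err}(w_\alpha)\le CKN\varepsilon$. Substitute this into (19). ∎

### 5.8 Weights chosen in hindsight: Proof of Theorem 5

**Step 1: The problem.** Let $m=\lceil C_0(J\ln n)^2\rceil$, with $C_0=C_0(\beta,\nu)$ large. The constants $C$ below do not depend on $C_0$. Take $d=2m$, $a=d$ and $c=1+d^{10}$. Then (A5) holds and $\sigma=d^{-4}$. Put
$$\lambda_i=\nu+(i-1)\frac{1/2-\nu}m\quad(i\le m),\qquad\lambda_i=1\quad(i>m).$$

Each state is a fresh vector of $d+1$ independent uniform signs. The reward is the first sign, and $\phi_i$ is $\sqrt{\lambda_i/d}$ times the $i$-th of the others. Then $S=\operatorname{diag}(\lambda_i)$, $\theta^*=0$ and $B\le4$. Let every coordinate of $\theta_0$ equal $d^{-2}$.

Let $\bar z=\sup_k\|z_k\|_{L^2}$, which is finite by Lemma 1. Solving (6) from $0$ and using (8) gives $\bar z\le d^{-3/2}+24\sigma(1+2\bar z)$. So $\bar z\le1/d$, $R\le2$ and $K\le57d$.

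Split $\xi_k=r(s_k)\phi(s_k)+\tilde\xi_k$, where $\tilde\xi_k=(A-A_k)z_k$. Step 2 of Lemma 1 applies to $\tilde\xi_k$, with $2\|\theta\|$ in place of $1+2\|\theta\|$ in its first estimate. Hence (7) holds for $\tilde\xi_k$ with constant $B(4\bar z+2R\sigma)\le C/d$.

Write $e(w)=\|\sum w_kz_k\|$ for the realized error.

**Step 2: The fast coordinates control $U$.** Let $\chi_j$ be the last $m$ coordinates of $r(s_j)\phi(s_j)$. These vectors are independent and uniform on $\{\pm d^{-1/2}\}^m$. Put $\chi_\star=d^{-1/2}(1,\dots,1)^\top$.

By Lemma 3(i), the last $m$ coordinates of $\sum w_kz_k$ equal
$$\sum_{j\in\{\star,0,\dots,n-1\}}\tilde y_j\chi_j+\sum_{j\ge0}\tilde y_j\tilde\xi_j,\qquad\tilde y_\star=d^{-3/2}y_\star,\quad\tilde y_j=ay_j,$$
with $\tilde\xi_j$ restricted to those coordinates.

Take an orthonormal basis of $\{\tilde y:w\in\mathcal V\}$. We have $\|\chi_j\|^2=1/2$. The products $\langle\chi_j,\chi_l\rangle$ over distinct unordered pairs are centered and uncorrelated, with variance $1/(2d)$. So the Gram matrix of the first sum in this basis differs from $I/2$ by a matrix of expected squared Frobenius norm at most $J^2/d$. By Step 1, the second sum defines a linear map of expected squared Frobenius norm at most $CJ/d^2$.

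By Markov's inequality, with probability at least $3/4$, we have $e(w)\ge\|\tilde y\|/2\ge d^{-2}\|Y\|/2$ for all $w\in\mathcal V$. On this event, Lemma 3(i) gives
$$\|U\|_*\le Cd^7e(w)\qquad\text{for all }w\in\mathcal V.\tag{20}$$

**Step 3: The slow coordinates control $T$.** For $i\le m$ we have $1/(1-2\lambda_i)\le Cd$, and
$$e^{\lambda_iN}z_{n,i}=d^{-2}+\int_0^Ne^{\lambda_iu}\eta_i\,du,$$
where the index $i$ denotes a coordinate. By (8), the second moments of these integrals sum to at most $Cd^{-6}$.

Next, take a basis of $\mathcal V$ that is orthonormal for the norm $w\mapsto\|U\|_*$. By (8) and Lemma 3(ii),
$$\mathbb E\sum_{i\le m}\ \sup_{w\in\mathcal V,\ \|U\|_*\le1}\Big|\int_0^NH_{\lambda_i}\eta_i\Big|^2\le CJd^{-5}.$$

So, with probability at least $3/4$, all these suprema are at most $1$, and $e^{\lambda_iN}z_{n,i}\ge d^{-2}/2$ for all $i\le m$. On this event, Lemma 3(ii) gives
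$$\max_{i\le m}|T(\lambda_i)|\le2d^2\big(e(w)+\|U\|_*\big)\qquad\text{for all }w\in\mathcal V.\tag{21}$$

**Step 4: From the grid to the slit.** Suppose $\sum w_k=1$. By (11), $|T|\le2e^{3N/2}\|U\|_*$ on the unit disc. By Cauchy's estimates, the Taylor polynomial $\tilde T$ of degree $l=\lceil3N\rceil+1$ satisfies $|T-\tilde T|\le\|U\|_*$ for $|\lambda|\le1/2$.

On $[\nu,1/2]$, Markov's polynomial inequality gives $\max|\tilde T'|\le2l^2\max|\tilde T|/(1/2-\nu)$. Since $N\le\ln(n+1)$, we have $m\ge4l^2$. Hence $\max_{[\nu,1/2]}|\tilde T|\le2\max_{i\le m}|\tilde T(\lambda_i)|$.

Lemma 4(i) is a deterministic statement about arbitrary weights. With $E=[\nu,1-\nu]$, it gives
$$(n+1)^{-\sqrt{\nu(1-\nu)}}\le\|U\|_*+\max_{[\nu,1/2]}|T|\le4\|U\|_*+2\max_{i\le m}|T(\lambda_i)|.$$
With probability at least $1/2$, both (20) and (21) hold. The right side is then at most $Cd^9e(w)$ for all $w\in\mathcal V$ with sum $1$. ∎

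## 6 Numerical Illustration

The table evaluates the formulas above for reversible chains. It does not report simulations.

| $\nu$ | 0.01 | 0.05 | 0.1 | 0.2 | 0.45 |
|---|---|---|---|---|---|
| Nonnegative weights: $\nu$ | 0.01 | 0.05 | 0.1 | 0.2 | 0.45 |
| One deterministic rule: $\frac32\min(\nu,\frac14)$ | 0.015 | 0.075 | 0.15 | 0.3 | 0.375 |
| Theorems 1 and 4: $\sqrt{\nu(1-\nu)}$ | 0.099 | 0.218 | 0.3 | 0.4 | 0.497 |

The middle profile is concave and gives equality in (4). It pays for its gain when $\nu>3/8$.

**Example.** Take tabular features on ten states, a symmetric transition matrix, and $c_0c=1/(1-\beta)$. Then $\nu=0.1$. The worst-case guarantee for the last iterate needs order $\epsilon^{-10}$ samples to reach accuracy $\epsilon$. Reweighting the same iterates reduces this to order $\epsilon^{-10/3}$.

## 7 Conclusions

Averaging alone partly repairs a mistuned $1/n$ step-size, provided the weights may be negative. For reversible chains it raises the exponent from $\nu$ to exactly $\sqrt{\nu(1-\nu)}$, and for general chains to $\rho_\beta(\nu)$. Deterministic weights need knowledge of $\mu$ to achieve this, while the centered average does not.

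Three limits should be noted. The lower bound for data-dependent weights concerns the reversible exponent and lets $d$ grow slowly with $n$, so we make no such claim in fixed dimension. The converse in Theorem 3 is proved for concave profiles only. Finally, when the run can be repeated with larger steps, Polyak–Ruppert averaging still gives the faster rate $n^{-1/2}$.
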